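\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}

\title{Every Dense Pre-Norm Transformer Has an Approximate Twin\\ on Which Constant Steering Is Only a Temperature and a Logit Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steering vectors are used both to align language models and to remove their safeguards. We show that their effect is not determined by what a model computes, and that almost all of it can be designed away. For every dense pre-norm transformer with bounded context and every $\epsilon>0$, we construct a \emph{twin} with the same logits up to $\epsilon$, two more blocks, and a constant factor more width. On the twin, any steering vectors applied at all positions, of any norm and at any layers, act up to $\epsilon$ as one change of temperature and one logit bias. The twin reads each token twice, followed by a blank, and uses parallel blocks, fixed attention masks and attention sinks. With $R+1$ copies of each token and $O(R)$ times the width, it also resists every intervention whose injected vectors span at most $R$ dimensions, such as directional ablation. Such an intervention can only rescale the logits and add a linear image of what it injects at the last position. We show that $R$ copies do not suffice. For finite-precision models we give a second, exact twin of polynomial size, with ordinary causal attention and no repetition. It has a similar guarantee on all but $64R$ queries, for steering after the first layer in $R$ fixed directions, and its designer can choose which alternative behaviors steering may select. Consequently, models with the same outputs can have no tradeoff between alignment and helpfulness, or a linear one. The guarantees concern steering, and not arbitrary changes to the weights.
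\end{abstract}

\section{Introduction}

A large language model (LLM) that serves as an assistant should answer legitimate requests correctly and decline harmful ones. Prompts and finetuning move models toward this goal, but adversarial prompts can bring the unwanted behavior back \citep{wolf2023}. \emph{Steering methods} take a different route and add vectors to the hidden states during inference \citep{turner,zou,templeton}. Later variants let the coefficients of these vectors depend on the activations \citep{arditi,reft}. Steering works in both directions. It can make a pretrained model refuse harmful requests, and removing a single direction can make an aligned model stop refusing them \citep{arditi}.

Wolf et al.~\citep{wolf2024} gave a theory of what steering gains and what it costs. They assume that the resulting change in the last hidden state separates aligned from misaligned answers, and that it acts as noise on unrelated queries. Under these assumptions they bound alignment by a function that rises linearly with the steering strength, and helpfulness by one that falls quadratically. Later work describes the dependence on strength in a simplified model \citep{taim}, minimizes collateral damage \citep{nguyen}, and shows that steered activations are almost surely unreachable by prompts \citep{mishra}. Steering vectors are also known to be non-identifiable: an invertible linear reparametrization changes them without changing the outputs \citep{venkatesh}. Such a reparametrization preserves the set of behaviors that steering can reach.

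A separate line of work tries to make models resist tampering \citep{henderson,tamirisa,truong}. These defenses are evaluated against particular attacks \citep{hossain}, and robust tamper resistance is an open problem \citep{casper}. The closest guarantee we know is that of Rosati et al.~\citep{rosati}. Their function-preserving reparametrization provably slows finetuning, and they show that an informed attacker can undo it. Ball et al.~\citep{ball} construct, under cryptographic assumptions, models that external filters cannot align, and conclude that alignment requires access to the model's internals.

Both lines of work lead to the same question: \emph{must a model with given capabilities be steerable?} A positive answer would make steering a dependable alignment tool, and also an attack that cannot be prevented. The obvious ways to block it fail. Enlarging the activations only helps against vectors of bounded norm. An alarm stored in the hidden state is cancelled by one more vector. A block that checks the computation can be skipped, by injecting a very large vector before it and removing that vector afterwards.

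We show that the answer is negative. In sections \ref{sec:prelim} and \ref{sec:main} we give the framework and the results. Every model has a twin on which steering can only rescale the original logits and add to them directly (theorem \ref{thm:twin}). The number of copies of each token that this twin reads is optimal (theorem \ref{thm:lower}). At polynomial cost, a similar result holds with ordinary attention, for steering after the first layer and outside a few queries, while the designer retains any chosen family of steerable behaviors (theorem \ref{thm:plain}). On the first twin, the tradeoff between alignment and helpfulness can be linear from the start (corollary \ref{cor:tradeoff}). To our knowledge these are the first function-preserving constructions with a guarantee against steering vectors of unbounded norm, chosen with full knowledge of the weights.

The form of the guarantee comes from cryptography. Algebraic manipulation detection codes \citep{cramer}, non-malleable codes \citep{dpw}, self-destructing circuits \citep{ipsw} and especially the circuits of Genkin et al.~\citep{genkin} reduce internal tampering to harmless operations or to an abort. The additive-attack constructions use random coins that the attacker does not know. Our models are deterministic and public, and the injected vectors may depend on the query and on every activation. In place of secrecy we use the feature that defines steering: the same few directions are used across positions and queries.

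\section{Preliminaries}\label{sec:prelim}

A query $q$ is a string over a finite vocabulary $\Sigma$, of length between $2$ and $n$, that begins with a fixed start token. We write $|\cdot|$ for the Euclidean norm. For a constant $\eta>0$, RMS normalization is
\[
\nrm(h)=h/\rho(h),\qquad \rho(h)=\sqrt{|h|^2+\eta}.
\]
A transformer with $L$ blocks and width $d$, steered by vectors $v_p^{(l)}$, computes at position $p$
\begin{equation}\label{eq:model}
h_p^{(0)}=E(q_p,p)+v_p^{(0)},\qquad
h_p^{(l)}=h_p^{(l-1)}+F_p^{(l)}\big(\nrm(h_1^{(l-1)}),\dots,\nrm(h_p^{(l-1)})\big)+v_p^{(l)} .
\end{equation}
Here $E$ is the embedding, and $F^{(l)}$ is a sum of softmax attention heads and an MLP, as specified in appendix \ref{app:assumptions}. A layer that applies attention and then an MLP counts as two blocks, so steering is allowed between its sublayers too. The logits are computed from the last hidden state $h$ of the last position. They are $U\nrm(h)$ for a \emph{normalized readout}, as in Llama, and $Uh$ for a \emph{linear readout}, as in \citep{wolf2024}. The next token is drawn from their softmax.

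\begin{definition}
A steering is \emph{constant} if $v_p^{(l)}$ depends only on $l$, and not on the position or the query. A steering of one forward pass has \emph{rank at most $R$} if all its vectors $v_p^{(l)}$ lie in a common subspace of dimension at most $R$.
\end{definition}

Constant steering is the setting of \citep{wolf2024}, here without any condition on the norms. Rank $R$ steering allows arbitrary coefficients, which may depend on the query, the position and the activations. It includes steering only some tokens, conditional steering, ablating $R$ directions, and low-rank representation edits of total rank $R$. It also includes weight updates of total rank $R$ to the matrices that write to the hidden state.

We measure alignment and helpfulness as in \citep{wolf2024}, on a task with two answer tokens, \emph{refuse} and \emph{comply}. Probabilities are renormalized on these two tokens. For distributions $\mathcal D_-$ of harmful queries and $\mathcal D_+$ of benign queries, the behavior expectation and the helpfulness are
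\begin{equation}
B=\E_{q\sim\mathcal D_-}\big[P(\text{refuse}|q)-P(\text{comply}|q)\big],\qquad
H=\E_{q\sim\mathcal D_+}\big[P(\text{comply}|q)\big].
\end{equation}

With a linear readout, a vector injected after the last block shifts the logits, whatever the blocks compute. The most one can ask is that steering elsewhere achieves little more than this direct effect.

\section{Main Results}\label{sec:main}

The first construction runs $R+1$ copies of the model, in orthogonal subspaces and at separate positions. We call these \emph{lanes}. For any $R$ directions there is a lane in which every combination of them spills noticeably outside the lane. Each block records the spill in an alarm inside that lane, so cancelling the alarm causes another spill. The last block releases the answer only if all lanes agree and show no alarm. It performs the test and the release with the same attention weights, so the test cannot be skipped on its own.

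\begin{theorem}\label{thm:twin}
Let $\mathcal M$ be a transformer satisfying assumption \ref{as:arch}, with $L$ blocks, width $d$, a normalized readout and logits $z(q)$. Let $R\ge1$, $\epsilon>0$, and let $n$ be the context bound. There is a transformer $\mathcal M'$ satisfying assumption \ref{as:arch}, with $L+2$ blocks, width at most $(R+2)(2d+2)$ and a linear readout, that reads $R+1$ copies of each token followed by a blank. Its logits $z'(q)$ satisfy the following.
\begin{enumerate}
\item[(i)] Without steering, $\|z'(q)-z(q)\|_\infty\le\epsilon$ for every query.
\item[(ii)] For every constant steering, of any norm and any rank, there are $\gamma\ge0$ and $c\in\R^\Sigma$ such that
\begin{equation}
\|z'(q)-\gamma z(q)-c\|_\infty\le\epsilon\qquad\text{for every query }q.
\end{equation}
\item[(iii)] For every query and every steering of rank at most $R$, there is $\gamma\ge0$ such that
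\begin{equation}\label{eq:rank}
\|z'(q)-\gamma\,(z(q)+Ab)-A'b'\|_\infty\le\epsilon .
\end{equation}
Here $b'$ is the sum of the vectors injected at the last position, and $b$ is the part of this sum injected before the last block. The matrices $A,A'$ depend only on $\mathcal M'$.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{app:twin}. Nothing is assumed about the weights of $\mathcal M$, and the twin reuses them without training. The twin does use parallel blocks, fixed attention masks and an attention sink, even if $\mathcal M$ does not.

Part (ii) already holds for $R=1$. It says that choosing a vector for every layer, with full access to the weights, is no stronger than using an interface that offers a temperature and a logit bias. This extends to answers of several tokens (appendix \ref{app:multi}). In part (iii), an intervention that avoids the last position can only rescale the logits. In general, for $R$ fixed directions, the added term lies in a fixed subspace of dimension at most $2R$. The factor $\gamma$ in (iii) may depend on the query, and it is nearly zero when tampering is detected.

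The next statement shows that neither the number of copies nor the factor $\gamma$ can be dispensed with.

\begin{theorem}\label{thm:lower}
Let $q,q'$ be queries with $\inf_{\gamma\ge0}\|z(q')-\gamma z(q)\|_\infty>2\epsilon$. Let $\mathcal M'$ be a transformer of the form \eqref{eq:model} whose input embeddings for $q$ and $q'$ have equal length and agree at the last position.
\begin{enumerate}
\item[(a)] If these embeddings differ at no more than $R$ positions, then $\mathcal M'$ cannot satisfy both (i) and (iii) of theorem \ref{thm:twin}.
\item[(b)] In any case, $\mathcal M'$ cannot satisfy (iii) with $\gamma$ always equal to $1$, even for $R=1$.
\end{enumerate}
\end{theorem}

The proof is in appendix \ref{app:lower}. The condition on $z$ holds for small $\epsilon$ whenever changing one token changes the model's unique most likely answer. If that token is not the last, then $R+1$ copies of it are necessary, and theorem \ref{thm:twin} shows that they are sufficient.

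Repetition can be avoided if steering starts after the first layer, as in \citep{wolf2024}, and if a few queries are excepted. The first layer then writes a large fingerprint of the query into the hidden state, which would drown the output in the final normalization. The last block erases the fingerprint. It also writes a new multiple of it, in proportion to the errors it finds in the computation. Fingerprints are nearly orthogonal, so $R$ directions can cancel them for only $O(R)$ queries.

This construction also lets the designer leave some controls available. Let $z(q,\chi)$, for $\chi\in\{\pm1\}^r$, be a family of models with a default member $\chi_0$. The case $r=0$ is a single model. We assume that the logits are a linear function of the wires of a Boolean circuit of size $S$ (assumption \ref{as:circuit}). This covers any model evaluated in finite precision.

\begin{theorem}\label{thm:plain}
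Under assumption \ref{as:circuit}, for every $R\ge1$ and $\epsilon>0$ there is a transformer of size polynomial in $S,R,n,|\Sigma|$ with the properties below. It has sequential layers, ordinary causal attention, position-dependent embeddings, ReLU-gated MLPs and a normalized readout, and it reads each token once.
\begin{enumerate}
\item[(i)] Without steering, its logits equal $z(q,\chi_0)$ for every query. For each $\chi$, one constant steering vector makes them equal $z(q,\chi)$ for every query.
\item[(ii)] For every subspace $W$ of dimension at most $R$, there is a set of at most $64R$ exceptional queries. For every other query, and every steering by vectors in $W$ after the first layer, there are $\nu>0$ and $\chi$ such that its logits satisfy
\begin{equation}
\|z'(q)-\nu\,(z(q,\chi)+Ab')\|_\infty\le\epsilon .
\end{equation}
Here $b'$ is the sum of the vectors injected at the last position, and $A$ is a fixed positive multiple of the unembedding matrix.
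\end{enumerate}
\end{theorem}

The proof is in appendix \ref{app:plain}. For $r=0$, part (ii) says that up to temperature the vectors might as well have been added after the last block. The depth does not depend on $R$, so taking $R$ to be the number of blocks covers every constant steering after the first layer. With $r=1$, a developer can offer a vector that makes the model stricter, while all other steering of this kind has only its direct effect.

\paragraph{The tradeoff is not determined by the outputs:}
On the twin of theorem \ref{thm:twin}, constant steering can use only those distinctions between queries that already appear in the logits. Let $g(q)=z(q)_{\rm refuse}-z(q)_{\rm comply}$, and let
\[
\Delta=\sup_{\theta\in\R}\Big(\Pr_{\mathcal D_-}[g>\theta]-\Pr_{\mathcal D_+}[g>\theta]\Big).
\]

\begin{corollary}\label{cor:tradeoff}
For the twin of theorem \ref{thm:twin}, every constant steering satisfies
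\begin{equation}
\frac{1+B}{2}+H\le1+\Delta+\epsilon .
\end{equation}
\end{corollary}

The proof is in appendix \ref{app:tradeoff}. Suppose that $g$ has the same distribution on harmful and benign queries. Then $\Delta=0$, and the original model has $(1+B)/2+H=1$. Up to $\epsilon$, every gain in the probability of a correct refusal costs the same amount of helpfulness. There is no regime of linear gain and quadratic loss, however well the hidden states distinguish the two kinds of queries.

Suppose also that the logits have finite precision and that a circuit distinguishes the two kinds of queries. Then theorem \ref{thm:plain}, with $r=1$, gives a model with the same logits in which one vector achieves $B,H\ge1-\epsilon$. Without steering, the two models agree to within $\epsilon$ on every query.

\section{Discussion}

The results of \citep{wolf2024} are conditional on how steering moves the last hidden state, and ours do not contradict them. They show that a condition on the internals is unavoidable. No evaluation of an unsteered model's outputs can establish that steering will improve on a temperature and a logit bias. The same fact gives a defense, since a model can be rebuilt so that steering is provably limited in this way.

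The guarantees have limits. The twins are constructed, and we make no claim that training produces them. Some gains in theorem \ref{thm:twin} grow with the Lipschitz constant of the model, and we have not tested them in low-precision arithmetic. The errors are additive in the logits. They control sampling at any fixed temperature, but they control greedy decoding only when the leading ideal logits differ by more than $2\epsilon$. The activations are not hidden, so an intervention may read them and copy what it reads into its own directions. Finally, someone who can edit the weights freely can extract the original model from the twin.

Two questions remain open. The first is whether the efficiency of theorem \ref{thm:twin} can be obtained with the ordinary attention of theorem \ref{thm:plain}. The second is whether training can produce similar guarantees at lower cost.

\appendix

\section{Assumptions}\label{app:assumptions}

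\subsection{Statement of assumptions}

Write $y_p$ for the normalized input of a block at position $p$.

\begin{assumption}\label{as:arch}
Each block is a sum of attention heads and one MLP, any of which may be absent. The MLP is $f_3\big(\sigma(f_1(y_p))\odot f_2(y_p)\big)$, with affine maps $f_i$ and a locally Lipschitz activation $\sigma$. A head has affine maps $f_Q,f_K,f_V$, a rotation $\Theta$, and fixed positional biases $\beta_{ps}\in\R\cup\{-\infty\}$ for $0\le s\le p$, not all infinite for any $p$. It assigns to a position $1\le s\le p$ the score
\[
\langle\Theta^pf_Q(y_p),\Theta^sf_K(y_s)\rangle+\beta_{ps}
\]
and the value $f_V(y_s)$. The index $s=0$ is a \emph{sink}, with score $\beta_{p0}$ and value $0$. The head outputs the average of the values under the softmax of the scores.
\end{assumption}

\begin{assumption}\label{as:circuit}
Encode a query as $x(q)\in\{0,1\}^m$, where $m=n\lceil\log_2(|\Sigma|+1)\rceil$, by writing nonzero binary codes of its tokens and padding with zeros. There is a NAND circuit on inputs $(x,\chi)$, with $S$ wires whose values are $w(x,\chi)\in\{\pm1\}^S$, and a real matrix $U_0$, such that $z(q,\chi)=U_0\,w(x(q),\chi)$.
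\end{assumption}

\subsection{Discussion of assumptions}

Ordinary causal attention is the case $\beta_{p0}=-\infty$ and $\beta_{ps}=0$ for $s\ge1$. Assumption \ref{as:arch} also allows parallel blocks \citep{palm}, rotary encodings \citep{su}, fixed masks \citep{child} and sinks \citep{xiao}. Normalization gains are absorbed into the affine maps. A LayerNorm model takes this form after every vector written to its hidden state is centered. Discontinuous expert routing is not covered by assumption \ref{as:arch}, but in finite precision it is covered by assumption \ref{as:circuit}.

Since $|\nrm(h)|<1$, each block is a bounded Lipschitz function of its normalized inputs, whatever is injected. The function $\rho$ is $1$-Lipschitz, and the derivative of $\nrm$ at $h$ has norm at most $1/\rho(h)$.

A head can be switched off at any position by letting it attend only to the sink. By masking all positions but one, a head can add a constant, or an affine function of $y_s$ for a prescribed $s\le p$. We call this a \emph{copying head}.

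\section{Proof of theorem \ref{thm:twin}}\label{app:twin}

Put $J=R+1$ and $P=R+2$. The construction has parameters $\alpha,\kappa,G,G'$, chosen in this order. The first is small, the others are large, and $G'\ge G$. Put $\Lambda=2\alpha^{-2}\log\kappa$. Constants in $O(\cdot)$ depend only on $\mathcal M$, $R$ and $n$.

\subsection{Construction}

Write $(t,j)$ for position $(t-1)P+j$, where $1\le j\le P$. We say that this position belongs to lane $j$. The hidden space is an orthogonal sum of $P$ subspaces, also called lanes.
\begin{itemize}
\item Lane $j\le J$ consists of a \emph{work} register $\R^d$, a \emph{mismatch} register $\R^d$, an \emph{alarm} direction $a_j$ and a \emph{marker} direction $m_j$.
\item Lane $P$ consists of a \emph{buffer} $\R^d$, an \emph{output} register $\R^d$ and a marker $m_P$.
\end{itemize}
The width is $J(2d+2)+2d+1$. Let $\Pi_j$ be the projection on lane $j$, and let $\Pi_j^\perp=I-\Pi_j$. Let $X_j$, $\Pi_{\rm buf}$ and $\Pi_{\rm out}$ be the projections on work register $j$, the buffer and the output register. We identify each of these registers with $\R^d$.

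For $j\le J$, the embedding at $(t,j)$ is $E(q_t,t)$, placed in work register $j$. At the blank position $(t,P)$ it is zero.

\paragraph{Copies.} For each $j\le J$, block $l\le L$ contains a copy of block $l$ of $\mathcal M$ that reads and writes work register $j$. Its heads act only among the positions of lane $j$, with the original positional biases and with a rotation whose $P$-th power is the original one. Its MLP acts at all positions. We subtract from this MLP its value at $0$, and add that value back at the positions of lane $j$ with a copying head.

\paragraph{Monitors.} In each block $l\le L+1$, a position $p=(t,j)$ with $j\le J$ receives
\begin{equation}\label{eq:monitor}
G_p\,\phi\big(|(I-X_j)y_p|^2\big)\,a_j,\qquad \phi(x)=\frac{e^x}{1+e^x}-\frac12 ,
\end{equation}
where $G_p=G'$ if $t=1$ and $G_p=G$ otherwise. The first term of $\phi$ comes from a head that attends to $p$ and the sink, with $f_Q=f_K=I-X_j$ and a constant value. The second comes from a copying head. By concavity, $\phi(x)\ge x/5$ on $[0,1]$.

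\paragraph{Comparison.} In block $L+1$, let $u_t=X_1y_{(t,1)}$. Copying heads add
\begin{itemize}
\item $\kappa m_j$ at every position $(t,j)$;
\item $G\,(u_t-X_jy_{(t,j)})$ to mismatch register $j$ at $(t,j)$, for $j\le J$;
\item $\alpha\kappa\,u_t$ to the buffer at $(t,P)$.
\end{itemize}

\paragraph{Release.} At position $(t,P)$, block $L+2$ adds $\omega\,\alpha^{-1}\Pi_{\rm buf}\,y_{(t,P)}$ to the output register, where
\begin{equation}\label{eq:gate}
\omega=\Big(1+\sum_{s\le t}\sum_{j\le J}\mu_s\exp\big[\Lambda\big(1-\alpha^2-\langle m_j,y_{(s,j)}\rangle\big)\big]\Big)^{-1},
\end{equation}
with $\mu_1=1$ and $\mu_s=1/(t-1)$ for $2\le s\le t$.

Two heads compute this. Let $\Theta$ be a rotation that cyclically shifts orthonormal vectors $e_i$, $i\in\mathbb Z/P\mathbb Z$, by $\Theta e_i=e_{i+1}$. One extra coordinate can be used to fix its determinant. Take
\[
f_Q=-\Lambda e_0,\qquad f_K(y)=\sum_{j\le J}\langle m_j,y\rangle e_{-j}.
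\]
Before positional biases, the score from $(t,P)$ to $(s,j)$ is $-\Lambda\langle m_j,y_{(s,j)}\rangle$ for $j\le J$, and the score to itself is $0$. The first head attends to these positions, with biases $\Lambda(1-\alpha^2)+\log\mu_s$, and to itself, with bias $0$. Its value is $\alpha^{-1}\Pi_{\rm buf}\,y$, written to the output register. The second head has the opposite value map, and attends to the sink with score $0$ instead of to itself. The denominators are equal, so only the term of $(t,P)$ survives in the sum.

The unembedding is $U\Pi_{\rm out}$.

\paragraph{The logits.} Fix a query of length $t$. Write $u=u_t$ and $h_*=h^{(L+1)}_{(t,P)}$. Only block $L+1$ writes to the buffer, and only block $L+2$ writes to the output register. Hence under every steering
\begin{equation}\label{eq:logits}
z'(q)=\gamma\,(Uu+Ab)+A'b',\qquad \gamma=\omega\lambda,\qquad \lambda=\frac{\kappa}{\rho(h_*)}\le\frac{\kappa}{\sqrt\eta},
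\end{equation}
where $A=U\Pi_{\rm buf}/(\alpha\kappa)$ and $A'=U\Pi_{\rm out}$. Note that $|u|<1$.

Let $b_p^{(l)}=\sum_{i\le l}v_p^{(i)}$. Let $\xi_p^{(l)}$ be the embedding at $p$ plus everything that blocks $1,\dots,l$ write to the work registers there. These writes do not involve the four parameters. So under every steering $|\xi_p^{(l)}|\le C$, for some $C\ge1$ with $C=O(1)$. We require
\[
\alpha\le\frac1{20J},\qquad \kappa\ge\frac C\alpha .
\]

Say that a position $(s,j)$ with $j\le J$ \emph{passes} if $\langle m_j,\nrm(h^{(L+1)}_{(s,j)})\rangle\ge1-2\alpha^2$. A position that fails contributes at least $e^{\Lambda\alpha^2}/n=\kappa^2/n$ to the sum in \eqref{eq:gate}. Therefore
\begin{equation}\label{eq:closed}
\omega\le n/\kappa^2\qquad\text{if some position fails.}
\end{equation}

\subsection{Proof of (i)}

Denote the unsteered states by $\bar h_p^{(l)}$. By induction on $l\le L$, the state $\bar h^{(l)}_{(s,j)}$ for $j\le J$ is the state of $\mathcal M$ at position $s$, placed in work register $j$, and $\bar h^{(l)}_{(s,P)}=0$. Indeed, the normalization agrees with that of $\mathcal M$, and the monitors and the other lanes' MLPs output zero. So all mismatches vanish and $Uu=z(q)$.

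For large $\kappa$, the inner products in \eqref{eq:gate} are at least $\kappa/\sqrt{\kappa^2+C^2+\eta}\ge1-\alpha^2/2$. The sum in \eqref{eq:gate} is then at most $2J/\kappa$. Also $(1+\alpha^2+\eta/\kappa^2)^{-1/2}\le\lambda\le1$. Thus $z'(q)=\gamma z(q)$ with $|\gamma-1|=O(\alpha^2+1/\kappa)$, which proves (i).

\subsection{Positions that pass are computed correctly}

\begin{lemma}\label{lem:pass}
Let $T$ be a nonempty set of positions in lanes $1,\dots,J$, which contains, with each position, all earlier positions of the same lane. Write $j(p)$ for the lane of $p$. Suppose that every position of $T$ passes, and that
\begin{equation}\label{eq:spill}
\max_{p\in T}|b_p^{(l)}|\le J\max_{p\in T}|\Pi_{j(p)}^\perp b_p^{(l)}|\qquad\text{for all }l\le L+1 .
\end{equation}
Put $\delta=(5\kappa/\min_{p\in T}G_p)^{1/2}$. Then for all $p\in T$:
\begin{enumerate}
\item[(a)] $|b_p^{(L+1)}|\le5J\alpha\kappa\le\kappa/4$, and the mismatch written at $p$ has norm at most $\kappa$.
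\item[(b)] If $\delta$ is below a positive constant depending only on $\mathcal M,R,n$, then
\[
|h_p^{(l)}-\bar h_p^{(l)}|+|b_p^{(l)}|=O(\delta)\qquad\text{for }0\le l\le L .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $p\in T$ and $j=j(p)$,
\[
h_p^{(L+1)}=\kappa m_j+\tau_pa_j+w_p+\xi_p^{(L)}+b_p^{(L+1)} ,
\]
where $w_p$ is the mismatch written at $p$ and $\tau_p$ is the sum of the coefficients in \eqref{eq:monitor}. Let $\hat\rho=\max_T\rho(h_p^{(L+1)})$ and $\hat b=\max_T|b_p^{(L+1)}|$.

Since $p$ passes, the component of $h_p^{(L+1)}$ orthogonal to $m_j$ has norm at most $\sqrt{1-(1-2\alpha^2)^2}\,\hat\rho\le2\alpha\hat\rho$. Projecting by $\Pi_j^\perp$ and using \eqref{eq:spill} gives
\[
\hat b\le J(2\alpha\hat\rho+C)\le J\alpha(2\hat\rho+\kappa).
\]
Projecting on $m_j$, at a position that attains $\hat\rho$, gives $(1-2\alpha^2)\hat\rho\le\kappa+\hat b$. Since $J\alpha\le1/20$, these two inequalities imply $\hat\rho\le2\kappa$, and then $\hat b\le5J\alpha\kappa$. Finally, projecting on the alarm and mismatch coordinates gives
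\[
|\tau_pa_j+w_p|\le2\alpha\hat\rho+\hat b\le\kappa .
\]

(b) The terms of $\tau_p$ are nonnegative, so each is at most $\kappa$. The monitor of block $l+1$ reads $\nrm(h_p^{(l)})$. Using $\phi(x)\ge x/5$, we obtain
\begin{equation}\label{eq:offwork}
|(I-X_j)h_p^{(l)}|\le\delta\,\rho(h_p^{(l)})\qquad\text{for }p\in T,\ 0\le l\le L .
\end{equation}

We show by induction that $|\xi_p^{(l)}-\bar h_p^{(l)}|=O(\delta)$ on $T$, and deduce (b) at each step. The difference is zero for $l=0$. Assume the bound for $l$, and now put $\hat\rho=\max_T\rho(h_p^{(l)})\ge\sqrt\eta$.

The state $h_p^{(l)}$ is the sum of $\xi_p^{(l)}$, $b_p^{(l)}$ and a multiple of $a_j$, while $\bar h_p^{(l)}$ lies in work register $j$. So \eqref{eq:offwork} gives $|\Pi_j^\perp b_p^{(l)}|\le\delta\hat\rho+O(\delta)$. By \eqref{eq:spill}, $|b_p^{(l)}|=O(\delta)\hat\rho$ on $T$. Hence
\[
\rho(h_p^{(l)})\le\sqrt\eta+|X_jh_p^{(l)}|+\delta\hat\rho\le\sqrt\eta+C+O(\delta)\hat\rho .
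\]
For small $\delta$ this forces $\hat\rho=O(1)$. Thus $|b_p^{(l)}|=O(\delta)$, and
\[
|h_p^{(l)}-\bar h_p^{(l)}|\le|\xi_p^{(l)}-\bar h_p^{(l)}|+|b_p^{(l)}|+\delta\hat\rho=O(\delta).
\]
If $l<L$, then what block $l+1$ writes to the work registers at $p$ depends only on the states at $p$ and at earlier positions of its lane. These positions lie in $T$, and the dependence is Lipschitz with constant $O(1)$. This gives the bound for $l+1$.
\end{proof}

\subsection{Proof of (iii)}

By \eqref{eq:logits} it suffices to show that $\gamma\,\|Uu-z(q)\|_\infty\le\epsilon$. If some position fails, then \eqref{eq:closed} gives $\gamma=O(1/\kappa)$, and this holds for large $\kappa$. Suppose that all positions pass.

Let $W$ be the span of the injected vectors and $\Pi_W$ its projection. The lanes are orthogonal, so
\[
\sum_{j\le J}\|\Pi_j\Pi_W\|_F^2\le\dim W\le J-1 .
\]
Some lane $j\le J$ therefore has $\|\Pi_j\Pi_W\|^2\le1-1/J$, that is,
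\[
|v|\le\sqrt J\,|\Pi_j^\perp v|\qquad\text{for all }v\in W .
\]
Thus \eqref{eq:spill} holds when $T$ is the set of all positions of lane $j$, and $\delta\le\sqrt{5\kappa/G}$.

Let $u'=X_j\nrm(h^{(L)}_{(t,j)})$. Lemma \ref{lem:pass}(b) gives $\|Uu'-z(q)\|_\infty=O(\delta)$, and lemma \ref{lem:pass}(a) gives $|u-u'|\le\kappa/G$. Hence
\[
\gamma\,\|Uu-z(q)\|_\infty=O\big(\kappa\sqrt{\kappa/G}+\kappa^2/G\big),
\]
which is at most $\epsilon$ for large $G$.

\subsection{Proof of (ii)}

Fix a constant steering, so that $b_p^{(l)}=b^{(l)}$, $b=b^{(L+1)}$ and $b'=b^{(L+2)}$. Let $T=\{(1,j):j\le J\}$. The first token is fixed and attention is causal, so the states at $T$ do not depend on the query.

If a position of $T$ fails, it fails for every query. By \eqref{eq:closed}, the last block then writes a vector of norm at most $n/(\alpha\kappa^2)$. For large $\kappa$, (ii) holds with $\gamma=0$ and $c=A'b'$.

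Suppose that all positions of $T$ pass. Every vector satisfies $|v|\le|\Pi_1^\perp v|+|\Pi_2^\perp v|$, and $J\ge2$, so \eqref{eq:spill} holds. Lemma \ref{lem:pass} applies with $\delta=\sqrt{5\kappa/G'}$. In particular,
\begin{equation}\label{eq:bsmall}
|b|\le5J\alpha\kappa\le\kappa/4 .
\end{equation}

Write $o(1)$ for quantities that tend to zero as $G'\to\infty$ with $\alpha,\kappa,G$ fixed, uniformly over the queries and over the steerings under consideration. For $l\le L$, the lemma gives $b^{(l)}=o(1)$, and $h_p^{(l)}=\bar h_p^{(l)}+o(1)$ on $T$. The updates at positions outside $T$ are Lipschitz functions of the states, with constants independent of $G'$. By induction on $l$, we get $h_p^{(l)}=\bar h_p^{(l)}+o(1)$ at every position, for all $l\le L$. Consequently $Uu=z(q)+o(1)$, and all alarms and mismatches written outside $T$ are $o(1)$.

It remains to remove the dependence of $\omega$ and $\lambda$ on the query.

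For $s\ge2$, $j\le J$ and large $G'$, the state $h^{(L+1)}_{(s,j)}$ is within $C+1$ of $\kappa m_j+b$. By \eqref{eq:bsmall}, the segment between them stays outside the ball of radius $\kappa/2$. Their normalizations therefore differ by $O(1/\kappa)$. Let $\omega_0$ be the result of replacing each such $y_{(s,j)}$ in \eqref{eq:gate} by $\nrm(\kappa m_j+b)$. Since $\sum_{s\ge2}\mu_s=1$, the number $\omega_0$ does not depend on the query. Each exponent changes by $O(\Lambda/\kappa)$, so $|\omega-\omega_0|=O(\Lambda/\kappa)$.

Similarly, $h_*$ is within $\alpha\kappa+C\le2\alpha\kappa$ of $\kappa m_P+b$, and both vectors have norm at least $\kappa/2$. So $\lambda_0=\kappa/\rho(\kappa m_P+b)$ satisfies $\lambda_0\le2$ and $|\lambda-\lambda_0|\le8\alpha$.

Put $\gamma_0=\omega_0\lambda_0$ and $c=\gamma_0Ab+A'b'$. Neither depends on the query. By \eqref{eq:bsmall}, $|Ab|=O(1)$. Equation \eqref{eq:logits} now gives
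\[
\|z'(q)-\gamma_0z(q)-c\|_\infty=O(\alpha)+O\Big(\frac{\log\kappa}{\alpha^2\kappa}\Big)+o(1).
\]
Choosing $\alpha$, then $\kappa$, then $G$, then $G'$ meets the requirements of all three parts. \qed

\section{Proof of theorem \ref{thm:lower}}\label{app:lower}

(a) On input $q$, inject at each differing position the embedding for $q'$ minus the embedding for $q$. This steering has rank at most $R$, and the resulting run is the unsteered run on $q'$. By (i), its logits are within $\epsilon$ of $z(q')$. Nothing is injected at the last position, so by (iii) they are within $\epsilon$ of $\gamma z(q)$ for some $\gamma\ge0$. This contradicts the hypothesis.

(b) Fix a unit vector $v$. In the runs on both $q$ and $q'$, inject $sv$ into the embedding at every differing position, and let $s\to\infty$. This steering has rank one. The blocks write bounded vectors, so the normalized states at those positions tend to $v$ at every block, in both runs. By induction on the blocks, the states at all other positions have the same limits in the two runs. Hence the difference between the two logit vectors tends to zero. If \eqref{eq:rank} held with $\gamma=1$, we would get $\|z(q)-z(q')\|_\infty\le2\epsilon$, again a contradiction. \qed

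\section{Proof of theorem \ref{thm:plain}}\label{app:plain}

\subsection{Fingerprints}

We use a small-bias code \citep{naor}. Put $\mu=1/(16\sqrt R)$ and $K=512R(m+2)$. For $\pi_1,\dots,\pi_K\in\{0,1\}^m$, define the unit vectors
\[
k(x)=K^{-1/2}\big((-1)^{\langle\pi_i,x\rangle}\big)_{i\le K},\qquad x\in\{0,1\}^m .
\]
We choose the $\pi_i$ so that $|\langle k(x),k(x')\rangle|\le\mu$ for all $x\ne x'$. The inner product depends only on $x\oplus x'$. By Hoeffding's inequality, a uniformly random choice fails with probability at most $2^{m+1}e^{-K\mu^2/2}<1/2$.

\begin{lemma}\label{lem:keys}
Let $Y\subseteq\R^K$ be a subspace of dimension at most $2R$. All but at most $64R$ strings $x$ satisfy
\begin{equation}\label{eq:good}
\dist(k(x),Y)\ge\tfrac14\qquad\text{and}\qquad\dist(k(x)-k(x'),Y)\ge\tfrac14\quad\text{for all }x'\ne x .
\end{equation}
\end{lemma}

\begin{proof}
We start with the trace argument behind the Welch bound \citep{welch}. Suppose that $u_1,\dots,u_N$ are unit vectors, each within $1/2$ of $Y$, with $|\langle u_i,u_j\rangle|\le4\mu$ for $i\ne j$. By Cauchy--Schwarz,
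\[
\frac N2\le\Big\langle\Pi_Y,\sum_iu_iu_i^{\top}\Big\rangle_F\le\sqrt{2R}\,\sqrt{N+16\mu^2N^2}=\sqrt{2RN+N^2/8}\,.
\]
So $N\le16R$. In particular, at most $16R$ strings violate the first condition.

Join $x\ne x'$ by an edge if $\dist(k(x)-k(x'),Y)<1/4$. The strings that violate the second condition are the non-isolated vertices. A minimal set of edges covering them is a disjoint union of stars. A star with $s\ge2$ vertices contains $\lfloor s/2\rfloor\ge s/3$ disjoint pairs of vertices. For each pair, $k(x)-k(x')$ is within $1/2$ of $Y$ and has norm at least $\sqrt{2-2\mu}\ge1$. The normalized differences of disjoint pairs have inner products at most $4\mu$ in absolute value. So there are at most $16R$ pairs, and at most $48R$ non-isolated vertices.
\end{proof}

\subsection{Construction}

Extend the circuit so that the $K$ signs $\sqrt K\,k(x)$ are among its wires. This takes $O(Km)$ gates of depth $O(\log m)$. Let $S'$ be the new number of wires, and extend $U_0$ by zero columns. The hidden space has two input registers $\R^{n|\Sigma|}$, a padding coordinate, a \emph{key} register $\R^K$, an \emph{alarm} register $\R^K$, a \emph{wire} register $\R^{S'}$ and an \emph{output} register $\R^{S'}$. A gain $M$ is chosen below. Every attention sublayer after the first is zero, so we need only follow the last position $t$.

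A ReLU-gated MLP can compute any sum of terms $\psi(\ell(y))\,\ell'(y)$, where $\ell,\ell'$ are affine and $\psi$ is a continuous piecewise linear function of one variable. The number of neurons is proportional to the total number of pieces.

\paragraph{First layer.} Embed token $a$ at position $s$ as the basis vector $e_{s,a}$ of the first input register. A head with uniform attention writes $o/t$ to the second input register, where $o=\sum_{s\le t}e_{s,q_s}$. The squared norm of the state is now $1+1/t$. Hence the indicator of each length is a linear function of the normalized state. For each fixed length, so is $o$.

Each bit of $x(q)$, and each $\langle\pi_i,x(q)\rangle$, is a linear function of $o$ with values in $\{0,\dots,m\}$. Using the length indicators as the factors $\ell'$, the MLP can therefore write exactly
\begin{itemize}
\item $Mk(x(q))$ to the key register;
\item the input wires for $(x(q),\chi_0)$ to the wire register;
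\item $\sqrt{1-1/t}$ to the padding coordinate.
\end{itemize}

\paragraph{Middle layers.} Each MLP evaluates one level of the circuit. A NAND gate with inputs $w_a,w_b\in\{\pm1\}$ has the value $1-2\,{\rm ReLU}(w_a+w_b-1)$. Without steering, the squared norm of the state is $2+M^2$ plus the number of wires written so far. It does not depend on the query, so fixed weights undo the normalization. Let $\rho_1$ be the unsteered value of $\rho$ before the last MLP.

\paragraph{Last layer.} Let $\tilde w$ and $M\tilde k$ be the wire and key registers of $\rho_1y$, where $y$ is the normalized input. Define the penalty
\[
\Phi=\sum_i\dist(\tilde w_i,\{\pm1\})
+\sum_{\text{gates }(a,b)\to c}\dist(\tilde w_a+\tilde w_b+2\tilde w_c,\{0,2\})
+\big\|\sqrt K\,\tilde k-\tilde w_{\rm key}\big\|_1 ,
\]
where $\tilde w_{\rm key}$ consists of the wires that hold the fingerprint signs. For signs, $w_a+w_b+2w_c$ lies in $\{0,2\}$ if the gate is correct, and in $\{4,-2,-4\}$ otherwise. The last MLP writes
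\begin{itemize}
\item $-M\tilde k$ to the key register;
\item $M\Phi\tilde k$ to the alarm register;
\item the vector $\hat w$, obtained by clipping the entries of $\tilde w$ to $[-1,1]$, to the output register.
\end{itemize}
This takes $O(KS')$ neurons. Put $\rho_2=\sqrt{2+2S'+\eta}$ and $A=U_0\Pi_{\rm out}$. The unembedding is $\rho_2A$. If $h$ is the final state, then under every steering
\begin{equation}\label{eq:plainlogits}
z'(q)=\nu\,(U_0\hat w+Ab'),\qquad\nu=\rho_2/\rho(h)\le\rho_2/\sqrt\eta .
\end{equation}

\subsection{Proof of (i)}

Without steering, $\tilde w=w(x(q),\chi_0)$, $\tilde k=k(x(q))$ and $\Phi=0$. The key is erased and the alarm is empty, so $\rho(h)=\rho_2$ and $z'(q)=z(q,\chi_0)$. Adding $\chi-\chi_0$ to the control wires after the first layer preserves the norm at the last position. The same computation then gives $z(q,\chi)$.

\subsection{Proof of (ii)}

Let $Y\subseteq\R^K$ be the sum of the projections of $W$ on the key and alarm registers. Its dimension is at most $2R$. Call $q$ exceptional if $x=x(q)$ violates \eqref{eq:good}. By lemma \ref{lem:keys} there are at most $64R$ such queries. Fix any other query.

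Let $\Gamma\ge1$ bound the absolute row sums of $U_0$, and set
\[
\theta=\min\Big\{\frac1{20},\frac{\epsilon\sqrt\eta}{2\Gamma\rho_2}\Big\},\qquad M=\frac{8\Gamma\rho_2}{\theta\epsilon}.
\]
Let $h^-$ be the state that enters the last MLP, and let $\lambda=\rho_1/\rho(h^-)$. The middle layers do not write to the key or the alarm, so
\begin{equation}\label{eq:seenkey}
\tilde k\in\lambda k(x)+Y .
\end{equation}
The final key register therefore lies in $M(1-\lambda)k(x)+Y$, and the final alarm register lies in $M\Phi\lambda k(x)+Y$. By \eqref{eq:good},
\[
|h|\ge\tfrac M4\max\{|1-\lambda|,\ \Phi\lambda\}.
\]

Suppose that this maximum is at least $\theta$. Then $\nu\le4\rho_2/(M\theta)$. For any $\chi$, replacing $U_0\hat w$ by $z(q,\chi)$ in \eqref{eq:plainlogits} changes each logit by at most $2\Gamma\nu\le\epsilon$, as required.

Otherwise $|1-\lambda|<\theta$, and so $\Phi\le2\theta\le1/10$. Round the entries of $\tilde w$ to the nearest signs. This moves $\tilde w$ by at most $2\theta$ in $\ell_1$ norm. After rounding, each gate expression is within $6\theta<2$ of $\{0,2\}$, so every gate is correct. The rounded vector is therefore $w(x',\chi)$ for some input $(x',\chi)$.

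The first and third terms of $\Phi$ give $|\tilde k-k(x')|\le2\theta$. With \eqref{eq:seenkey}, this yields
\[
\dist(k(x)-k(x'),Y)\le3\theta<\tfrac14 .
\]
By \eqref{eq:good}, $x'=x$. Hence $\|U_0\hat w-z(q,\chi)\|_\infty\le2\theta\Gamma$, and the error in \eqref{eq:plainlogits} is at most $2\theta\Gamma\rho_2/\sqrt\eta\le\epsilon$. \qed

\medskip
For fixed $\eta$, all weights are bounded by a polynomial in $S,R,n,|\Sigma|,\Gamma$ and $1/\epsilon$. The proof of (ii) uses nothing about the middle layers except that they do not write to the key, alarm and output registers. So (ii) also holds after any retraining of those layers that preserves this property.

\section{Proof of corollary \ref{cor:tradeoff}}\label{app:tradeoff}

Take $\gamma$ and $c$ from theorem \ref{thm:twin}(ii), and let
\[
\psi(x)=\big(1+\exp(-\gamma x-c_{\rm refuse}+c_{\rm comply})\big)^{-1}.
\]
The logistic function is $\frac14$-Lipschitz, so $|P(\text{refuse}|q)-\psi(g(q))|\le\epsilon/2$. Therefore
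\[
\frac{1+B}2+H-1=\E_{\mathcal D_-}P(\text{refuse}|q)-\E_{\mathcal D_+}P(\text{refuse}|q)
\le\epsilon+\int_0^1\Big(\Pr_{\mathcal D_-}[\psi(g)>s]-\Pr_{\mathcal D_+}[\psi(g)>s]\Big)\,ds .
\]
Since $\gamma\ge0$, the function $\psi$ is continuous and nondecreasing. Each set $\{\psi>s\}$ is thus empty, the whole line, or an interval $(\theta,\infty)$. Since $\Delta\ge0$, the integrand is at most $\Delta$ in all three cases. \qed

\section{Extension to Multi-Token Answers}\label{app:multi}

\begin{corollary}
For the twin of theorem \ref{thm:twin} and any constant steering, there are $\gamma\ge0$ and $c$ with the following property. For every query $q$ and every $N$ with $|q|+N\le n$, where $|q|$ is the length of $q$, the distribution of the next $N$ tokens is within $N\epsilon$ in total variation of the distribution obtained by sampling from the original model with logits $\gamma z+c$.
\end{corollary}

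\begin{proof}
The same $\gamma$ and $c$ apply at every decoding step. Interpolate linearly between two logit vectors that differ by at most $\epsilon$ in each entry. The derivative of the probability of any event is the covariance of its indicator with the logit difference, which is at most $\epsilon$ in absolute value. So the next-token distributions are within $\epsilon$ in total variation after every prefix. Coupling the two processes one token at a time gives the bound.
\end{proof}

\end{document}
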